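# The worst-case strong order of adaptive SDE solvers that keep only accepted steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virtual Brownian Tree, as extended by Jelinčič, Foster and Kidger, lets a step-size controller inspect a Brownian path and its time integrals in any order, without storing rejected samples. We determine the strong order that can be guaranteed when the controller may choose any partition with steps at most $h$, and the solver receives only the first $p$ Brownian integrals of each accepted step. The solver's memory and arithmetic are unrestricted.

Consider an SDE whose Itô and Stratonovich coefficients are smooth with bounded derivatives. Unless one step determines the solution exactly, the optimal worst-case root mean square error at the terminal time is of exact order $h^\rho$, where
$$\rho=\Big(1-\frac1{2p}\Big)\min\Big\{p,\;k+\frac12\Big\}$$
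and $k$ is an explicit Lie bracket index of the SDE. The upper and lower bounds match up to constants.

For the underdamped Langevin diffusion, the triple $(W,H,K)$ gives order 3 with constant steps, but its optimal worst-case order is $5/2$. A fourth integral raises this to at least $49/16$. For non-commutative noise, where time integrals do not improve the constant-step order, the optimal orders with $W$, $(W,H)$ and $(W,H,K)$ are $1/4$, $3/8$ and $5/12$.

## 1 Introduction

In this paper, we ask how much of the order of an SDE solver can survive adaptive time-stepping. Jelinčič, Foster and Kidger [JFK24] extended the Virtual Brownian Tree (VBT) of [Li+20] to return the space-time and space-time-time Lévy areas $H$ and $K$ together with the increment $W$. This allows the order $3/2$ solver of [Röß10] and the order 3 Langevin solver of [Sco+25] to be run with controllers that reject steps.

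A correct generator does not ensure that these orders persist. A controller that rejects a step has seen part of the future of the path. If the rejected samples are then dropped, the solver receives a selected sample of Brownian data. It is known that this selection can make standard solvers converge to the wrong limit [FJ23]. We determine how much of the loss a better solver can repair.

Let the solver receive $p$ integrals per step, so that $p=1,2,3$ correspond to $W$, $(W,H)$ and $(W,H,K)$. With $k$ the index of Definition 2.3, set
$$\alpha=\min\{p,\,k+\tfrac12\},\qquad \rho=\big(1-\tfrac1{2p}\big)\alpha .$$
Under Assumption 2.1, order $\alpha$ is attainable on fixed partitions. Theorem 3.4 gives one solver with terminal error $O(h^\rho)$ on all partitions of mesh at most $h$ simultaneously. Theorem 4.3 gives, for every non-degenerate SDE, one controller against which no solver does better. The table shows $\rho$, with $\alpha$ in brackets.

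| Typical SDE | $k$ | $W$ | $(W,H)$ | $(W,H,K)$ | $p=4$ |
|---|---|---|---|---|---|
| Non-commutative noise | 0 | 1/4 (1/2) | 3/8 (1/2) | 5/12 (1/2) | 7/16 (1/2) |
| Additive noise | 1 | 1/2 (1) | 9/8 (3/2) | 5/4 (3/2) | 21/16 (3/2) |
| Underdamped Langevin | 3 | 1/2 (1) | 3/2 (2) | 5/2 (3) | 49/16 (7/2) |

These results concern the information contained in the accepted steps. Our solver is not a time-stepping scheme, and we do not bound its arithmetic cost. Our controller is designed to be harmful, so the lower bound does not describe any particular PI controller. Nor does it apply to solvers that retain rejected samples or make further queries of their own.

### 1.1 Structure of this paper

Section 2 defines the model and reviews earlier work. Section 3 constructs the solver and Section 4 constructs the controller. Section 5 computes the index for the three classes in the table. The lemmas are proved in the appendices.

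## 2 Related Work and Theoretical Background

**SDE simulation.** We consider the Stratonovich SDE
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dW^i_t,\qquad t\in[0,1],\tag{1}$$
with deterministic $X_0\in\mathbb R^r$. We write $X_1=F(W)$ for a fixed Borel map $F$.

**Assumption 2.1.** The fields $V_0,\dots,V_d$ and the Itô drift $V_0+\frac12\sum_iDV_i\,V_i$ are smooth, and each of their derivatives of order at least one is bounded.

This assumption is in force throughout. Constants $c,C>0$ depend only on the SDE and $p$. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2[0,1]$. For $\varphi\in L^2([0,1];\mathbb R^d)$, let $\xi(\varphi)=\int_0^1\varphi\cdot dW$.

**Brownian integrals and accepted steps.** Let $(Iw)_t=\int_0^tw_s\,ds$, and define the *state* of a path $w$ by
$$S_t(w)=\big(w_t,(Iw)_t,\dots,(I^{p-1}w)_t\big).$$
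In the notation of [JFK24],
$$(IW)_t=t\big(\tfrac12W_t+H_{0,t}\big),\qquad (I^2W)_t=t^2\big(\tfrac16W_t+\tfrac12H_{0,t}+K_{0,t}\big).$$
Since $(I^lW)_t=\int_0^t\frac{(t-s)^l}{l!}\,dW_s$, knowing the states on a partition is equivalent to knowing $\xi(\varphi)$ for all piecewise polynomials $\varphi$ of degree less than $p$. For $p=3$, this is the same as knowing $(W,H,K)$ on every step.

**Definition 2.2 (Controllers and solvers).** An *$h$-controller* is a measurable rule which, given a path and an independent random seed, returns a finite partition $\mathcal D$ of $[0,1]$ with mesh at most $h$. The *record* of a path $w$ on $\mathcal D$ is
$$\mathrm{Rec}(\mathcal D,w)=\big(t,S_t(w)\big)_{t\in\mathcal D}.$$
A *solver* is a measurable map $\Psi$ from records to $\mathbb R^r$. It may depend on the SDE and on $h$, and it may use independent randomness.

**Sensitivity to the noise.** Let $J_t$ be the Jacobian of $X_t$ with respect to $X_0$, and let $[A,B]=DB\,A-DA\,B$. If $U$ is one of the $V_i$ or an iterated bracket of them, put $R^U_t=J_t^{-1}U(X_t)$.

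We use the following standard facts [Nua06, §§2.2–2.3]. The suprema of $|X_t|$, $|J_t|$ and $|J_t^{-1}|$ have all moments. For every finite $q$, the variable $X_1$ lies in the Malliavin space $\mathbb D^{1,q}$, with derivative $g=(g^1,\dots,g^d)$ given by
$$g^j_t=J_1R^{V_j}_t.$$
Moreover,
$$dR^U_t=\Big(R^{[V_0,U]}_t+\tfrac12\sum_iR_t^{[V_i,[V_i,U]]}\Big)dt+\sum_iR^{[V_i,U]}_t\,dW^i_t.\tag{2}$$
All brackets have polynomial growth, so $\|R^U_t-R^U_s\|_q\le C_{U,q}|t-s|^{1/2}$.

**Definition 2.3 (Index).** Let $U_j^0=V_j$ and $U_j^{l+1}=[V_0,U_j^l]$ for $1\le j\le d$. A field $U$ *vanishes along $X$* if almost surely $U(X_t)=0$ for all $t\in[0,1]$. The *index* $k\in\{0,1,\dots,\infty\}$ is the least $l$ for which some $[V_i,U^l_j]$, with $1\le i,j\le d$, does not vanish along $X$. The SDE is *$p$-degenerate* if $k\ge p$ and every $U^p_j$ vanishes along $X$.

If $R^U$ is identically zero, so is its martingale part, and hence so is each $R^{[V_i,U]}$. Therefore (2) gives
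$$\frac{d^l}{dt^l}\,g^j_t=J_1R_t^{U_j^l}\qquad\text{for all integers }0\le l\le k.\tag{3}$$
The same observation shows that an SDE of finite index is never $p$-degenerate.

**Adaptive time-stepping.** Gaines and Lyons [GL97] proved convergence for non-previsible step sizes when the solver has sufficiently accurate space-space Lévy areas. The closest work to ours is that of Foster and Jelinčič [FJ23]. They prove convergence using only time integrals, provided the partition is dyadic and never skips a sampled time. They also give a skipping controller which biases a standard solver. Their example leaves open whether another solver could recover the lost accuracy from the same data.

**Lower bounds.** The order $1/2$ barrier of Clark and Cameron [CC80] persists when the solver is given other linear functionals of the path [Dic07]. Coupling two Brownian paths with the same observations is an established way to prove lower bounds, as in [HJ19] and, for adaptive sampling, [LQZ26]. In these works the solver sees every sample that was drawn. Here the observation times depend on samples that it does not see.

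## 3 A solver for arbitrary partitions

The exponent has an informal explanation. Let $\Phi=I^{p-1}W$. Any record determines $\Phi$ to within about $h^{p-1/2}$, and a controller can bias it by that amount. A Cameron–Martin shift of unit norm, oscillating on time scale $\eta$, moves $\Phi$ by about $\eta^p$. Equating the two gives an effective step size $\eta=h^{1-1/(2p)}$, and hence an error $\eta^\alpha=h^\rho$.

### 3.1 Resampling the Brownian path

We measure the smoothness of $g$ by
$$\mathcal K(\nu)=\inf_\varphi\big(\|g-\varphi\|+\nu\|\varphi^{(p)}\|\big),$$
where $\varphi$ ranges over functions with $p$ square-integrable derivatives. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** For $0<\nu\le1$, we have $\|\mathcal K(\nu)\|_4\le C\nu^{\alpha/p}$.

**Lemma 3.2 (Resampling inequality).** Let $(e_n)$ be an orthonormal basis of $L^2([0,1];\mathbb R^d)$ and let $\lambda_n\in[0,1]$. Let $W,W^*$ be Brownian motions with coefficients $\xi_n=\int e_n\cdot dW$ and $\xi_n^*=\int e_n\cdot dW^*$. Suppose the pairs $(\xi_n,\xi_n^*)$ are independent and Gaussian, with correlations $1-\lambda_n$. Then
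$$\|F(W)-F(W^*)\|_4\le C\,\Big\|\Big(\sum_n\lambda_n|\langle g,e_n\rangle|^2\Big)^{1/2}\Big\|_4 .$$

**Corollary 3.3 (Fixed partitions).** If $\mathcal D$ is deterministic with mesh at most $h\le1$, then
$$\big\|X_1-\mathbb E[X_1\mid\mathrm{Rec}(\mathcal D,W)]\big\|_2\le Ch^\alpha .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $p$. Apply Lemma 3.2 with $\lambda_n=0$ on the range of $\Pi$ and $\lambda_n=1$ on its orthogonal complement. Then $W^*$ is a conditionally independent copy of $W$ given the record, so the error is at most $\|F(W)-F(W^*)\|_2$.

Taylor's formula on each step gives $\|\varphi-\Pi\varphi\|\le h^p\|\varphi^{(p)}\|$. Hence $\|g-\Pi g\|\le\mathcal K(h^p)$, and Lemma 3.1 applies. ∎

For a $p$-degenerate SDE, $g$ is a polynomial of degree less than $p$ by (3). The same proof then shows that $X_1$ is a function of $S_1(W)$, so one step is exact.

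### 3.2 Masking the selection bias

We add just enough independent noise to the data to hide the controller's influence. The idea of neutralising adaptive selection by noise comes from adaptive data analysis [Dwo+15]. For linear problems, a related comparison between bounded and Gaussian noise is due to Donoho [Don94].

Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree less than $p$. The operator $I^p$ is compact and injective on $\mathcal P^\perp$. It therefore has a singular value decomposition
$$I^pe_n=\sigma_nf_n,\qquad\sigma_n>0,$$
where $(e_n)$ is an orthonormal basis of $\mathcal P^\perp$ and $(f_n)$ is orthonormal.

The function $q_n=(I^p)^*f_n-\sigma_ne_n$ is orthogonal to all the basis vectors of $\mathcal P^\perp$, so it lies in $\mathcal P$. With $\xi_n=\xi(e_n)$, the stochastic Fubini theorem gives
$$\sigma_n\xi_n=\langle\Phi,f_n\rangle-\xi(q_n).\tag{4}$$
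Every record contains $S_1(W)$ and so determines $\xi$ on $\mathcal P$. In this section we regard $F$ as a Borel function of $\xi|_{\mathcal P}$ and the sequence $(\xi_n)$.

Fix $c_0>0$ such that $\mathbb E\exp\big(c_0\sup_{s,t\le1}|W_t-W_s|^2\big)<\infty$, and set
$$\nu^2=\frac{2h^{2p-1}}{c_0},\qquad\lambda_n=\frac{\nu^2}{\sigma_n^2+\nu^2}.$$

**Algorithm 1 (The solver $\Psi_h$).** *Input:* $\mathrm{Rec}(\mathcal D,W)$.

1. On each step, let $\Phi^{\mathcal D}$ be the Taylor polynomial of $\Phi$ of degree $p-1$ at the left endpoint. The record supplies its coefficients.
2. Set $y_n=\langle\Phi^{\mathcal D},f_n\rangle-\xi(q_n)$.
3. For independent standard Gaussians $z_n,z_n'$, set
$$\xi_n^*=\frac{\sigma_n(y_n+\nu z_n)}{\sigma_n^2+\nu^2}+\sqrt{\lambda_n}\,z_n'.$$
4. Return the mean of $F\big(\xi|_{\mathcal P},(\xi_n^*)\big)$ over $(z,z')$, or $0$ if this mean does not exist.

**Theorem 3.4 (Upper bound).** Under Assumption 2.1, for all sufficiently small $h$ there is a random variable $E_h$ with $\|E_h\|_2\le Ch^\rho$ such that, almost surely,
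$$\big|\Psi_h(\mathrm{Rec}(\mathcal D,W))-X_1\big|\le E_h\qquad\text{for every partition $\mathcal D$ of mesh at most }h.$$

*Proof.* **Step 1: ideal data.** Suppose that $y_n$ is replaced by $\sigma_n\xi_n$, and let $G(W,z,z')$ be the resulting value of $F\big(\xi|_{\mathcal P},(\xi_n^*)\big)-X_1$. In this case $\xi_n^*$ has variance one and correlation $1-\lambda_n$ with $\xi_n$. Thus Lemma 3.2 applies, with weight zero on $\mathcal P$.

Since $e_n\perp\mathcal P$, the functions $Ie_n,\dots,I^pe_n$ vanish at both $0$ and $1$. Integration by parts gives $\langle\varphi,e_n\rangle=(-1)^p\sigma_n\langle\varphi^{(p)},f_n\rangle$. Using $\lambda_n\le\min\{1,\nu^2/\sigma_n^2\}$ and Bessel's inequality, we get
$$\Big(\sum_n\lambda_n|\langle g,e_n\rangle|^2\Big)^{1/2}\le\|g-\varphi\|+\nu\|\varphi^{(p)}\|$$
for every $\varphi$. Lemmas 3.1 and 3.2 now yield
$$\|G\|_4\le C\nu^{\alpha/p}\le Ch^\rho.\tag{5}$$

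**Step 2: the size of the bias.** Let $\omega_t$ be the oscillation of $W$ on $[(t-h)^+,t]$, and put $\Lambda=h^{-1}\int_0^1\omega_t^2\,dt$. Jensen's inequality and Brownian scaling give $\mathbb Ee^{c_0\Lambda}\le C$.

Since $\Phi^{(p-1)}=W$, Taylor's formula gives $|\Phi_t-\Phi^{\mathcal D}_t|\le h^{p-1}\omega_t$ for every $\mathcal D$. Put $\delta_n=(y_n-\sigma_n\xi_n)/\nu$. By (4) and Bessel's inequality,
$$|\delta|_{\ell^2}^2\le\nu^{-2}\|\Phi-\Phi^{\mathcal D}\|^2\le c_0\Lambda/2 .$$

**Step 3: change of measure.** Fix $W$ and $\mathcal D$. The error of the solver is $\mathbb E_{z,z'}G(W,z+\delta,z')$. By the Cameron–Martin formula, the law of $z+\delta$ has a density with respect to that of $z$, with second moment $\exp(|\delta|_{\ell^2}^2)$. Cauchy–Schwarz gives
$$\big(\mathbb E_{z,z'}|G(W,z+\delta,z')|\big)^2\le e^{c_0\Lambda/2}\,\mathbb E_{z,z'}|G(W,z,z')|^2=:E_h^2 .$$
The right-hand side does not depend on $\mathcal D$. Finally, (5) gives
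$$\mathbb EE_h^2\le(\mathbb Ee^{c_0\Lambda})^{1/2}\|G\|_4^2\le Ch^{2\rho}.\qquad∎$$

## 4 A controller that no solver can beat

We now construct two paths whose solutions differ by about $h^\rho$, together with a partition on which their records are identical.

Let $N$ be the power of two with $10/h\le N<20/h$. We call the times $n/N$, for $1\le n<N$, *candidates*. We call $0$, $1$ and the times $(n-\frac12)/N$, for $1\le n\le N$, *anchors*. The controller will inspect both kinds of time, but the interior points of its partition will all be candidates.

Let $\eta$ be the least even multiple of $1/N$ with $\eta\ge h^{1-1/(2p)}$. Then
$$\eta^\alpha\ge h^\rho,\qquad\eta^pN^{p-1/2}\le C,\qquad h/\eta\to0\ \text{ as }h\to0.\tag{6}$$

### 4.1 A coupling and a shift

The following lemmas are proved in Appendix B. The first says that a small Gaussian shift can be achieved by altering one block out of ten. The bound of one block holds almost surely, which is what avoids logarithmic losses.

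**Lemma 4.1 (Changing one block).** Let $\mu\in(\mathbb R^{pd})^{10}$ satisfy $|\mu|\le1/25$. There is a coupling of $\zeta\sim\mathcal N(0,\mathrm{Id})$ and $\zeta'\sim\mathcal N(\mu,\mathrm{Id})$ under which they almost surely differ in at most one of the ten blocks.

**Lemma 4.2 (A shift that moves the solution).** Suppose the SDE is not $p$-degenerate, and let $a\in(0,1]$. For small $h$ there is a map $M$ from paths to smooth functions $[0,1]\to\mathbb R^d$ with the following properties, where $m=M^{(p-1)}$.

1. $M$ takes finitely many values and depends only on the path at the anchors. Also $M(w+\theta m(w))=M(w)$ for all $\theta\in\mathbb R$. If $k\ge p$, then $M$ does not depend on the path. Otherwise $M|_{[0,t]}$ depends only on anchors in $[0,t+\eta]$.
2. $M$ vanishes on a neighbourhood of $\{0,1\}$ that does not depend on $h$. For $0\le l\le p$, we have $\sup|M^{(l)}|\le Ca\eta^{p-l}$, with $C$ independent of $a$.
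3. For $\theta\in[0,1]$, the law of $W+\theta m(W)$ has a density $L_\theta$ with respect to Wiener measure, and $\|L_\theta\|_2\le C$.
4. As $h\to0$, the variable $\eta^{-\alpha}\big(F(W+m(W))-F(W)\big)$ converges in $L^1$ to a limit that is non-zero with positive probability.

### 4.2 Matching the records

**Theorem 4.3 (Lower bound).** Suppose Assumption 2.1 holds and the SDE is not $p$-degenerate. There is $c>0$ such that, for all sufficiently small $h$, some $h$-controller produces a partition $\mathcal D$ with
$$\mathbb P\Big(\big|\Psi(\mathrm{Rec}(\mathcal D,W))-X_1\big|\ge ch^\rho\Big)\ge c\qquad\text{for every solver }\Psi .$$
This controller has three further properties.

- Its steps lie in $[h/20,h/2]$ and come in consecutive pairs of equal length.
- It reads only the states on a uniform dyadic grid with fewer than $40/h$ intervals.
- To choose the pair of steps starting at $t$, it reads no further than $t+2h$ if $k\ge p$, and no further than $t+Ch^{1-1/(2p)}$ otherwise.

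*Proof.* **Step 1: residuals at the candidates.** Let $\mathcal A$ be the $\sigma$-algebra generated by the states of $W$ at the anchors. Each candidate $n/N$ is the midpoint of an interval of length $1/N$ between consecutive anchors.

Consider $S_{n/N}-\mathbb E[S_{n/N}\mid\mathcal A]$. Its $l$-th block, for $0\le l<p$, is a Wiener integral over that interval. The integrand is $\frac1{l!}(n/N-s)^l\mathbf 1_{s<n/N}$, minus its projection onto polynomials of degree less than $p$ on the interval. These $p$ integrands are linearly independent, because a non-zero polynomial cannot vanish on half of the interval.

The intervals for different $n$ are disjoint, so Brownian scaling gives
$$S_{n/N}(W)=\mathbb E[S_{n/N}\mid\mathcal A]+A\zeta_n,\qquad A=D_NA_0 .$$
Here the $\zeta_n$ are independent standard Gaussian vectors, independent of $\mathcal A$. The matrix $A_0$ is fixed and invertible, and $D_N$ multiplies the $l$-th block by $N^{-l-1/2}$.

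Take $m=m(W)$ from Lemma 4.2 and put $\mu_n=A^{-1}S_{n/N}(m)$. Since $I^lm=M^{(p-1-l)}$ and $\eta N\ge1$, property 2 and (6) give
$$|\mu_n|\le Ca\max_{0\le l<p}\eta^{l+1}N^{l+1/2}=Ca\,\eta^pN^{p-1/2}\le Ca .$$
Fix $a$ so small that any ten of the $\mu_n$ have joint norm at most $1/25$.

**Step 2: the second path.** Divide the candidate indices into consecutive groups of ten, the last of which may be incomplete. For small $h$, the $\mu_n$ vanish on every group containing an index greater than $N-10$. On those groups set $\zeta'=\zeta$.

On each remaining group, independently, draw $\zeta'$ given $\zeta$ from the coupling of Lemma 4.1. Only finitely many couplings are needed, since $M$ takes finitely many values. Given $\mathcal A$, the vectors $\zeta_n'-\mu_n$ are independent standard Gaussians.

The path $W$ is determined by three independent Gaussian families: its anchor states, the residuals $\zeta_n$, and its coefficients orthogonal to both. Let $\widetilde W$ be obtained by replacing each $\zeta_n$ with $\zeta_n'-\mu_n$. Then $\widetilde W$ is a Brownian motion with the same anchor states as $W$, so $m(\widetilde W)=m$.

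Define $W'=\widetilde W+m$. Its law has density $L_1$ with respect to Wiener measure, and
$$S_{n/N}(W')-S_{n/N}(W)=A(\zeta'_n-\zeta_n),\qquad S_1(W')=S_1(W).\tag{7}$$

**Step 3: a common partition.** Call a candidate index $n$ *bad* if $\zeta'_n\ne\zeta_n$. Call all other indices, including $N$, *good*.

Start at $n=0$. Choose the largest $\ell\in\{5,3,1\}$ such that $n+2\ell\le N$ and both $n+\ell$ and $n+2\ell$ are good. Take two steps of length $\ell/N$, and repeat from $n+2\ell$ until $N$ is reached.

Such an $\ell$ always exists. If $n\le N-10$, the next ten indices meet at most two groups, so at most two are bad. The offset pairs $\{5,10\}$, $\{3,6\}$ and $\{1,2\}$ are disjoint, so one pair is good. If $N-10<n<N$, then $\ell=1$ works, since $n$ and $N$ are even and all remaining indices are good.

By (7), the resulting partition satisfies
$$\mathrm{Rec}(\mathcal D,W)=\mathrm{Rec}(\mathcal D,W').\tag{8}$$

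**Step 4: two controllers.** Given a path $w$, controller 1 computes $m(w)$, $\mu$ and the residuals $\zeta$ of $w$. It draws $\zeta'$ given $\zeta$ and applies Step 3.

Controller 2 computes $m(w)$ and $\mu$, and sets $\zeta'$ equal to $\mu$ plus the residuals of $w-m(w)$. It draws $\zeta$ given $\zeta'$ from the same couplings and applies Step 3. For both controllers we use versions of the conditional laws that respect the constraints of Step 2 for every input.

The pair $(W,\mathcal D)$ has the law obtained by running controller 1 on $W$. By property 1, $W'-m(W')=\widetilde W$. Hence $(W',\mathcal D)$ has the law obtained by running controller 2 on $W'$.

Both controllers read only states at multiples of $1/(2N)$. A decision at $n/N$ needs only the states and the shift up to time $(n+20)/N$. Together with property 1 and Step 3, this proves the three listed properties.

**Step 5: the solutions are far apart.** The Brownian motions $W$ and $\widetilde W$ have the same record on the anchors. Corollary 3.3 and (6) give
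$$\|F(\widetilde W)-F(W)\|_2\le Ch^\alpha=o(\eta^\alpha).$$
Apply property 4 to $\widetilde W$. It follows that there is $c_1>0$ such that, for small $h$,
$$\mathbb P\big(|F(W')-F(W)|\ge2c_1h^\rho\big)\ge2c_1 .$$

Run any solver on the common record (8). On the event above, its output is at least $c_1h^\rho$ away from $F(W)$ or from $F(W')$.

Let $\pi_i$ be the probability of an error of at least $c_1h^\rho$ when controller $i$ is run on a Brownian motion. Changing measure and applying Cauchy–Schwarz for $W'$, we obtain
$$\pi_1+\|L_1\|_2\,\pi_2^{1/2}\ge2c_1 .$$
Thus $\pi_1+\pi_2$ is bounded below, uniformly in $h$ and the solver. The required controller tosses a fair coin to choose between the two. ∎

**Remark 4.4.** The solver in Theorem 4.3 may know the controller's rule, though not its seed. The pairs of equal steps mean that the bound also covers half-stepping, where the solver sees both halves of each accepted step. For $p\le3$, all queries are vertices of a VBT with tolerance $h/40$, whose outputs there have the exact Brownian law [JFK24, Theorem 4.2]. Reducing the tolerance therefore cannot remove the barrier.

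## 5 Application to adaptive SDE solvers

Below, the *worst-case order* is the exponent $\rho$ which Theorems 3.4 and 4.3 show to be optimal.

### 5.1 Non-commutative and additive noise

If some $[V_i,V_j](X_0)\neq0$, then $k=0$ and the worst-case order is
$$\rho=\frac12-\frac1{4p}.$$
An example is the Clark–Cameron system $dX^1=dW^1$, $dX^2=X^1dW^2$. Convergence along all partitions is thus possible from increments alone, with order $1/4$. Each further time integral strictly raises the order, but no fixed number of them restores order $1/2$.

For additive noise, the fields $V_1,\dots,V_d$ are constant and $[V_i,U_j^1]=-D^2V_0(V_i,V_j)$. If one of these brackets is non-zero at $X_0$, then $k=1$. The pair $(W,H)$, which gives order $3/2$ with constant steps [Röß10], then has worst-case order $9/8$. Adding $K$ raises it to $5/4$.

### 5.2 Underdamped Langevin diffusion

For $\gamma,u>0$ and $\sigma=\sqrt{2\gamma u}$, consider
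$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\nabla f(x_t)\,dt+\sigma\,dW_t .$$

**Corollary 5.1.** Let $f$ be smooth, with bounded derivatives of every order at least two. For $p=1,2,3$, the worst-case order for approximating $(x_1,v_1)$ is exactly $p-\frac12$. For $p=4$, order $49/16$ is attainable, and it is optimal if $\nabla^3f(x_0)\ne0$.

*Proof.* Let $\mathbf e_j$ be the $j$-th coordinate vector and write $B=u\nabla^2f(x)$. Direct computation gives
$$
\begin{aligned}
U_j^0&=\sigma\,(0,\ \mathbf e_j),\\
U_j^1&=\sigma\,(-\mathbf e_j,\ \gamma\mathbf e_j),\\
U_j^2&=\sigma\,\big(-\gamma\mathbf e_j,\ (\gamma^2-B)\mathbf e_j\big),\\
U_j^3&=\sigma\,\big((B-\gamma^2)\mathbf e_j,\ (\gamma^3-2\gamma B)\mathbf e_j-u\nabla^3f(x)(v,\mathbf e_j)\big).
\end{aligned}
$$
Since $[V_i,U]=\sigma\,\partial U/\partial v_i$, we have $k\ge3$, with equality if $\nabla^3f(x_0)\neq0$.

It remains to exclude degeneracy for $p\le3$. The fields $U^1_j$ and $U^2_j$ never vanish. If every $U_j^3$ vanished along the solution, then $u\nabla^2f(x_t)=\gamma^2\,\mathrm{Id}$ for all $t$. Differentiating in $t$ would give $\nabla^3f(x_t)(v_t,\cdot)=0$. The second component of $U^3_j$ would then be $-\sigma\gamma^3\mathbf e_j\ne0$, a contradiction. ∎

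In particular, neither QUICSORT [Sco+25] nor any other solver using only $(W,H,K)$ on accepted steps has strong order 3 for all controllers, even when the target is Gaussian. This statement concerns pathwise error, and gives no lower bound on MCMC sampling error.

## 6 Discussion and open directions

In the worst case, discarding rejected samples multiplies the order $\alpha$ by exactly $1-\frac1{2p}$. For the triple generated in [JFK24], this factor is $5/6$. Further time integrals can therefore be useful even when they do not improve the constant-step order.

When $k\ge p$, our controller looks only $O(h)$ ahead, so the barrier is sharp even among controllers with such a short look-ahead. When $k<p$, it looks about $h^{1-1/(2p)}$ ahead. We do not know the optimal order in that case if the look-ahead is restricted to $O(h)$.

It would also be useful to attain the order of Theorem 3.4 in one forward pass with constant memory, as this would preserve the memory advantage of the VBT.

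## A Proofs of results from Section 3

### A.1 Proof of Lemma 3.1

If $k\ge p$, take $\varphi=g$ and use (3).

Suppose $k<p$, and put $\epsilon=\nu^{1/p}$. By (3) and Hölder's inequality, $\|g^{(k)}_t-g^{(k)}_s\|_4\le C|t-s|^{1/2}$. Extend $g$ to $\mathbb R$ by its Taylor polynomials of degree $k$ at $0$ and $1$. The same bound then holds on $\mathbb R$, so for $|s|\le1$,
$$g_{t-\epsilon s}=\sum_{l=0}^kg_t^{(l)}\frac{(-\epsilon s)^l}{l!}+\varrho(t,s),\qquad\|\varrho(t,s)\|_4\le C\epsilon^{k+1/2}.$$

Choose $\chi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,k$. Let $\varphi_t=\int g_{t-\epsilon s}\,\chi(s)\,ds$. Since $\chi^{(p)}$ annihilates polynomials of degree at most $k$,
$$\varphi_t-g_t=\int\varrho(t,s)\chi(s)\,ds,\qquad\nu\varphi^{(p)}_t=\int\varrho(t,s)\chi^{(p)}(s)\,ds .$$
Both have $L^4(\mathbb P)$ norm at most $C\epsilon^{k+1/2}=C\nu^{\alpha/p}$, uniformly in $t$. Jensen's inequality in $t$ completes the proof. ∎

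### A.2 Proof of the resampling inequality

We use the Maurey–Pisier rotation argument [Pis86]. Smooth functions of finitely many $\xi_n$ with bounded derivatives are dense in $\mathbb D^{1,4}$, and both sides of the inequality are continuous in that norm. It therefore suffices to treat a scalar function $F$ of this kind.

Realise the pairs as $\xi_n=b_n+\sqrt{\lambda_n}z_n$ and $\xi^*_n=b_n+\sqrt{\lambda_n}z'_n$. Here $b_n\sim\mathcal N(0,1-\lambda_n)$ and $z_n,z_n'\sim\mathcal N(0,1)$ are all independent. Let
$$\xi_n(\theta)=b_n+\sqrt{\lambda_n}\,(z_n\cos\theta+z_n'\sin\theta).$$
For each $\theta$, the sequence $\xi(\theta)$ is standard Gaussian. It is independent of $\partial_\theta\xi(\theta)$, whose coordinates are independent with variances $\lambda_n$. Conditioning on $\xi(\theta)$ gives
$$\mathbb E\big|\partial_\theta F(\xi(\theta))\big|^4=3\,\mathbb E\Big(\sum_n\lambda_n|\partial_nF(\xi)|^2\Big)^2 .$$
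Since $\partial_nF=\langle g,e_n\rangle$, integrating over $\theta\in[0,\pi/2]$ and applying Minkowski's inequality proves the lemma. ∎

## B Proofs of results from Section 4

### B.1 Proof of the one-block coupling

Let $P=\mathcal N(0,\mathrm{Id})$ and $Q=\mathcal N(\mu,\mathrm{Id})$. For an open or closed set $E$, let $E_l$ be the set of points that agree with some point of $E$ outside block $l$. These sets are Borel. Put $E^+=\bigcup_{l=1}^{10}E_l$.

Differing in at most one block is a closed relation. By Strassen's theorem [Str65, Theorem 11], a coupling supported on it exists provided $P(E)\le Q(E^+)$ for every open $E$. We verify this using two estimates.

First, the Loomis–Whitney inequality for product probability measures [Fin92] states that $Q(E)^9\le\prod_{l=1}^{10}Q(E_l)$. Hence
$$Q(E)^{9/10}\le Q(E^+).\tag{9}$$

Second, Hölder's inequality gives
$$P(E)\le\|dP/dQ\|_{L^{20}(Q)}\,Q(E)^{19/20}=e^{19|\mu|^2/2}\,Q(E)^{19/20}.$$
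Since $e^{19/1250}<(3/2)^{1/20}$, it follows that
$$P(E)\le Q(E)^{9/10}\qquad\text{whenever }Q(E)\le2/3.\tag{10}$$
Both (9) and (10) remain true with $P$ and $Q$ exchanged.

Now let $E$ be open and let $B$ be the complement of $E^+$. Then $B$ is closed, and $B^+$ is disjoint from $E$. There are three cases.

- If $Q(E)\le2/3$, then (9) and (10) give $P(E)\le Q(E^+)$.
- If $P(B)\le2/3$, they give $Q(B)\le P(B^+)\le1-P(E)$, which is the same inequality.
- Otherwise $Q(E)-P(E)>1/3$. This is impossible, since Pinsker's inequality bounds the total variation distance by $|\mu|/2$. ∎

### B.2 Construction of the shift

We will use a simple observation. If a continuous process $\Gamma$ is not almost surely identically zero, then $\mathbb P\big(\int_0^1\beta\,\Gamma\,dt\ne0\big)>0$ for some $\beta\in C_c^\infty(0,1)$. This follows by testing against a countable dense family.

For the maps $M$ defined below, put
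$$Z_h=a^{-1}\eta^{-\alpha}\langle g,\dot m\rangle .$$
We first verify properties 1 and 2, and show that $Z_h\to Z$ in $L^2$ for some $Z$ with $\mathbb P(Z\ne0)>0$.

**The case $k\ge p$.** By non-degeneracy, we can choose $j$ and $\beta$ so that
$$Z=(-1)^pJ_1\int_0^1\beta(t)R_t^{U_j^p}dt$$
is non-zero with positive probability. Set $M=a\eta^p\beta\,\mathbf e_j$. Properties 1 and 2 are immediate. Integration by parts and (3) give $Z_h=Z$.

**The case $k<p$.** Choose $i,j$ so that $[V_i,U_j^k]$ does not vanish along $X$. Write $R=R^{U^k_j}$ and $\Gamma^l=R^{[V_l,U_j^k]}$, and choose $\beta$ as in the observation for $\Gamma^i$.

Fix $\psi\in C_c^\infty(0,1)$ such that, with $\chi=\psi^{(p-k-1)}$,
$$\psi^{(p-1)}(\tfrac12)=0,\qquad\int_0^{1/2}\chi=1.\tag{11}$$
If $p=k+1$, take $\psi$ supported in $(0,\frac12)$ with integral one. Otherwise take $\psi$ equal to $(t-\frac12)^{p-k-2}/(p-k-2)!$ near $\frac12$.

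Let $\tau_b=\frac1{2N}+b\eta$, for integers $b\ge0$ with $\tau_b+\eta\le1$. Both $\tau_b$ and $\tau_b+\eta/2$ are anchors. Let $s_b\in\{-1,1\}$ be the sign of $W^i_{\tau_b+\eta/2}-W^i_{\tau_b}$, and define
$$M_t=a\eta^p\sum_b\beta(\tau_b)\,s_b\,\psi\Big(\frac{t-\tau_b}{\eta}\Big)\mathbf e_j .$$
By (11), every possible value of $m$ vanishes at all the times $\tau_b$ and $\tau_b+\eta/2$. Adding a multiple of it leaves the signs unchanged, which gives property 1. Property 2 follows because the summands have disjoint supports and $\beta$ has compact support.

Write $\chi_b(t)=\chi((t-\tau_b)/\eta)$. Using (3) and integrating by parts $k+1$ times, we obtain
$$Z_h=(-1)^{k+1}J_1\,\eta^{1/2}\sum_b\beta(\tau_b)\,s_b\int\chi_b\,dR .\tag{12}$$
By (2) and the Burkholder–Davis–Gundy inequality,
$$\Big\|\int\chi_b\,dR-\sum_l\Gamma^l_{\tau_b}\int\chi_b\,dW^l\Big\|_4\le C\eta .$$
There are at most $1/\eta$ values of $b$. Up to an error $O(\eta^{1/2})$ in $L^4$, the factor following $J_1$ in (12) is therefore
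$$\eta\sum_{b,l}\beta(\tau_b)\,\Gamma^l_{\tau_b}Y_b^l,\qquad Y^l_b=\eta^{-1/2}s_b\int\chi_b\,dW^l .\tag{13}$$

The vector $Y_b$ depends only on the increments of $W$ over $[\tau_b,\tau_b+\eta]$. Its law does not depend on $b$ or $h$, and it has all moments. For $l\ne i$, the mean of $Y_b^l$ is zero. For a scalar Brownian motion $B$, (11) gives $\mathbb E[\int_0^1\chi\,dB\mid B_{1/2}]=2B_{1/2}$. Hence
$$\mathbb EY^i_b=2\,\mathbb E|B_{1/2}|=2/\sqrt\pi .$$

After centring the $Y_b^l$, the terms of (13) are martingale differences in $b$. Their sum is $O(\eta^{1/2})$ in $L^4$ by Burkholder's inequality. The means contribute a Riemann sum, which converges in $L^4$. Since $J_1\in L^4$, we conclude that
$$Z_h\to Z=(-1)^{k+1}\frac2{\sqrt\pi}\,J_1\int_0^1\beta(t)\,\Gamma^i_t\,dt\qquad\text{in }L^2 .$$
As $J_1$ is invertible, $\mathbb P(Z\ne0)>0$.

**Property 3.** In either case, let $v$ be one of the finitely many values of $m$. The event $\{m(W)=v\}$ is invariant under shifts by multiples of $v$. It is also independent of $\xi(\dot v)$, because $\xi(\dot v)$ is uncorrelated with the increments that define the signs. Applying the Cameron–Martin formula on each such event gives
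$$L_\theta=\sum_v\mathbf 1_{\{m(W)=v\}}\exp\big(\theta\,\xi(\dot v)-\tfrac12\theta^2\|\dot v\|^2\big),\qquad\mathbb EL_\theta^2=\mathbb E\exp\big(\theta^2\|\dot m\|^2\big)\le C .$$

**Property 4.** For each such $v$, almost surely,
$$F(W+v)-F(W)=\int_0^1\langle g(W+\theta v),\dot v\rangle\,d\theta .$$
This is clear for smooth cylindrical $F$. It extends to $\mathbb D^{1,2}$ by density and the Cameron–Martin formula. Since $m(W+\theta m)=m(W)$, it follows that
$$\eta^{-\alpha}\big(F(W+m)-F(W)\big)=a\int_0^1Z_h(W+\theta m)\,d\theta .\tag{14}$$

Let $Z'$ be any bounded Lipschitz function on path space with the supremum norm. Property 3 and the bound $\sup|m|\le C\eta$ give, uniformly in $\theta\in[0,1]$,
$$\mathbb E|Z_h(W+\theta m)-Z(W)|\le C\|Z_h-Z\|_2+C\|Z-Z'\|_2+C\,\mathrm{Lip}(Z')\,\eta .$$
Such functions are dense in $L^2$. Letting $h\to0$ and then $Z'\to Z$ shows that (14) converges to $aZ$ in $L^1$. ∎
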